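# A Concentration Inequality for Multiple Means under Adaptive Sampling Based on the Number of Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Ribeiro and Vignatti bounded the error of k empirical means of i.i.d. vectors in terms of $K_a$, the number of estimator updates in the sample. This paper shows that independence is unnecessary. For arbitrarily dependent vectors, with errors measured from the conditional means, we obtain a confidence radius that is always smaller than theirs and needs no second sample. Its leading constant is four times smaller, and $K_a/n$ replaces $K_a$ in the logarithm. The underlying tail bound is optimal up to an absolute factor for moderate deviations. A second inequality holds at all sample sizes simultaneously and adapts to the variance of each estimator. Neither result involves k or a prior bound on the sparsity. In this generality, the VC dimension and the Rademacher average of the sample do not control the error.*

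## 1. Introduction

Sampling algorithms often estimate $k$ means at once, where $k$ is very large and each sampled element changes only a few estimators. Hoeffding's inequality [Hoeffding 1963] with a union bound gives the radius $\sqrt{\ln(2k/\delta)/(2n)}$, which ignores this sparsity. [Ribeiro and Vignatti] replaced it by

$$\sqrt{\frac{8}{n}\ln\frac{2K_a}{(1-2e^{-4})\delta}},\tag{1}$$

where $K_a\ge1$ counts the updates in $2n$ i.i.d. vectors and $\delta<1/2$. Their proof bounds the number of estimators that the sample distinguishes, and defers a formal treatment of the randomness of the radius. For independent data, other sample-dependent bounds use the decay of the empirical means [Cohen and Kontorovich 2023] or the correlations between estimators [Maillard and Saumard 2026, Su 2026].

These results do not cover algorithms that change the sampling distribution in response to earlier draws, or that stop when the intervals look narrow enough. The available martingale tools have other limitations. Confidence sequences [Howard et al. 2021] combined with a union bound bring back $k$. Sequential complexities [Rakhlin et al. 2015] and the Littlestone dimension [Alon et al. 2021] are worst-case quantities. The dimension-free regret bound of [Kwon and Perchet 2016] depends on the largest number of updates in one round. The closest results are the intrinsic-dimension inequalities, applied to diagonal matrices. Among them, the martingale bound of [Minsker 2017] involves the unknown expected quadratic variation. The empirical bounds of [Martinez-Taboada and Ramdas 2026] require a known almost-sure bound on the Hilbert–Schmidt norm, which here is the Euclidean norm of a sampled vector.

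We show that the observed number of updates is enough, whatever the dependence. Theorem 1 gives a radius $\epsilon$ with

$$2n\epsilon^2=\ln\frac T\delta+\frac12\ln\ln\frac{eT}\delta+2\ln(2+\ln T)+O(1),\qquad T=1+\frac{K_a}{n},$$

with explicit constants, and it implies the bound (1). Theorem 3 adds optional stopping and a separate, variance-dependent radius for each estimator. Both follow from a supermartingale that charges the union bound only for updates that actually occur.

Theorem 4 shows that the first two terms above cannot be improved. Proposition 5 shows that counting distinguishable estimators cannot give such results.

## 2. Definitions

Let $Y_j=(X_1^{(j)},\dots,X_k^{(j)})\in[0,1]^k$, $j\ge1$, be random vectors adapted to a filtration $(\mathcal F_j)_{j\ge0}$. Nothing else is assumed about their joint law. Define

$$S_i(n)=\sum_{j=1}^n\Big(X_i^{(j)}-\mathbb E\big[X_i^{(j)}\mid\mathcal F_{j-1}\big]\Big),\qquad D_n=\frac1n\max_{1\le i\le k}|S_i(n)|.$$

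In i.i.d. sampling and in unbiased adaptive importance sampling, the conditional mean of $X_i^{(j)}$ is a constant $\mu_i$. Then $D_n=\max_i|Z_i-\mu_i|$, where $Z_i$ is the $i$-th empirical mean.

Fix a default value $a\in[0,1]$. The metric of Ribeiro and Vignatti and its quadratic version are

$$K_a(n)=\sum_{j=1}^n\sum_{i=1}^k\mathbf 1\{X_i^{(j)}\ne a\},\qquad H_a(n)=\sum_{j=1}^n\sum_{i=1}^k\big(X_i^{(j)}-a\big)^2.$$

For instance, the vectors $(1,0,\frac12,0)$ and $(0,0,\frac12,0)$ give $K_0(2)=3$ and $H_0(2)=\frac32$. Both metrics can be computed from the list of updates in $O(n+K_a(n))$ operations. Since $H_a(n)\le K_a(n)$, Theorems 1 and 3 remain true with $K_a$ in place of $H_a$.

We write $x_+=\max(x,0)$ and $d(x)=x-1-\ln x\ge0$ for $x>0$.

## 3. Results

**Theorem 1.** *Let $n\ge1$.*

*(i) For all $\epsilon>0$ and $K\ge0$,*

$$\Pr\big(D_n\ge\epsilon,\ H_a(n)\le K\big)\le 3\Big(1+2\sqrt K\,\sinh(2.4\,\epsilon)\Big)^2\,\frac{e^{-2n\epsilon^2}}{\epsilon\sqrt n}.$$

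*(ii) Let $\delta\in(0,1)$, $T=1+H_a(n)/n$ and $\ell=\ln\big(460\,T(2+\ln T)^2/\delta\big)$. Then*

$$\Pr\left(D_n\ge\sqrt{\frac{\ell+\frac12\ln(2\ell)}{2n}}\right)\le\delta.$$

The next lemma takes the place of the union bound. In its applications, $C_l(j)$ is the value that $M_l(j)$ would take if its estimator were not updated at step $j$. Estimators that are not updated therefore add nothing to $Q$.

**Lemma 2.** *Let $M_1,\dots,M_m$ be positive supermartingales with $M_l(0)=1$, and let $C_l(j)>0$ be $\mathcal F_{j-1}$-measurable. Put*

$$M^*(n)=\max_lM_l(n),\qquad Q(n)=\sum_{j=1}^n\sum_{l=1}^m d\left(\frac{M_l(j)}{C_l(j)}\right).$$

*(a) For all $B\ge0$ and $y>0$, $\ \Pr\big(M^*(n)\ge y,\ Q(n)\le B\big)\le(1+\sqrt B)^2/y$.*

*(b) There is a nonnegative supermartingale $W$ with $W(0)\le1$ such that*

$$W(n)\ge\frac{0.95\,M^*(n)}{B\ln^2(eB)}\qquad\text{for all $n$ and all }B\ge Q(n)+3.$$

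*Proof.* The potential below is related by convex duality to the function $e^x-1-x$ used in intrinsic-dimension bounds [Hsu et al. 2012, Minsker 2017]. Deriving a martingale bound from a pathwise inequality follows [Rakhlin and Sridharan 2017]. Optimizing at a predicted point follows [Rakhlin and Sridharan 2013].

For $b\ge0$ and $x\in(0,\infty)^m$, define the continuous function

$$\Phi_b(x)=\max\Big\{\sum_l(1-e^{-t_l})\,x_l\ :\ t_l\ge0,\ \sum_lt_l\le b\Big\},$$

and let $W_b(n)=\Phi_{(b-Q(n))_+}\big(M_1(n),\dots,M_m(n)\big)$. We have $1-e^{-t}\le t$, and the whole budget may be spent on one index. Hence

$$W_b(0)\le b,\qquad W_b(n)\ge\big(1-e^{Q(n)-b}\big)_+\,M^*(n).\tag{2}$$

We claim that $W_b$ is a supermartingale. Fix $j$ and let $b'=(b-Q(j-1))_+$. If $b'=0$, then $W_b(j)=W_b(j-1)=0$. Otherwise, let $\theta>0$ be the unique number for which the quantities $t_l=\big(\ln(C_l(j)/\theta)\big)_+$ sum to $b'$. Both $\theta$ and the $t_l$ are $\mathcal F_{j-1}$-measurable. For every $t_l'\ge0$,

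$$\big(e^{-t_l}-e^{-t_l'}\big)\frac{M_l(j)}{\theta}\le t_l'-t_l+d\left(\frac{M_l(j)}{C_l(j)}\right).\tag{3}$$

To see this, put $z=M_l(j)/C_l(j)$ and $w=t_l'-t_l$. If $C_l(j)\ge\theta$, the left side equals $z(1-e^{-w})$. If $C_l(j)<\theta$, then $t_l=0$ and $w\ge0$, so the left side is at most $z(1-e^{-w})$. In both cases (3) follows from $ze^{-w}\ge1+\ln z-w$.

Let $q=Q(j)-Q(j-1)$. If $q\le b'$, choose $t'$ to attain the maximum defining $W_b(j)$. Then $\sum_lt_l'\le b'-q$, so the right sides of (3) have a nonpositive sum. This gives

$$W_b(j)\le\sum_l(1-e^{-t_l})\,M_l(j).$$

The same inequality holds if $q>b'$, because then $W_b(j)=0$. Therefore

$$\mathbb E[W_b(j)\mid\mathcal F_{j-1}]\le\sum_l(1-e^{-t_l})\,M_l(j-1)\le W_b(j-1),$$

which proves the claim.

For (a) with $B>0$, take $b=B+\sqrt B$. By (2), Markov's inequality and $1-e^{-u}\ge u/(1+u)$, the probability is at most

$$\frac{B+\sqrt B}{(1-e^{-\sqrt B})\,y}\le\frac{(1+\sqrt B)^2}{y}.$$

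The case $B=0$ follows by letting $B\downarrow0$.

For (b), let $W(n)=\int_e^\infty W_b(n)\,\frac{db}{b^2\ln^2b}$. This is a supermartingale by Tonelli's theorem, and $W(0)\le\int_e^\infty\frac{db}{b\ln^2b}=1$. For $b\ge B\ge Q(n)+3$, (2) gives $W_b(n)\ge0.95\,M^*(n)$. Finally, by Jensen's inequality,

$$\int_B^\infty\frac{db}{b^2\ln^2b}=\frac1B\int_0^\infty\frac{e^{-u}\,du}{(\ln B+u)^2}\ge\frac1{B\ln^2(eB)}.\qquad\square$$

*Proof of Theorem 1.* Let $G$ be an independent standard normal variable. We use the following comparison from [Pinelis 2006]. If $\xi$ has mean zero and takes values in an interval of length 1, then

$$\mathbb E(\xi-t)_+^5\le\mathbb E(G/2-t)_+^5\qquad\text{for all }t\in\mathbb R.\tag{4}$$

Define

$$f(x)=\int_{-\infty}^0e^t\,\frac{(x-t)_+^5}{5!}\,dt=\begin{cases}e^x,&x\le0,\\ \sum_{r=0}^5x^r/r!,&x>0.\end{cases}$$

With $\lambda=4.8\,\epsilon$, put

$$u_j(s)=\mathbb E\,f\Big(\lambda\big(s+\tfrac12\sqrt{n-j}\;G-n\epsilon\big)\Big),\qquad0\le j\le n.$$

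Each $u_j$ is a positive mixture of functions $s\mapsto(s-t)_+^5$. Thus (4) gives $\mathbb Eu_j(s+\xi)\le\mathbb Eu_j(s+G/2)=u_{j-1}(s)$. Applying this conditionally on $\mathcal F_{j-1}$ shows that the $2k$ processes

$$M_{i,\pm}(j)=\frac{u_j(\pm S_i(j))}{u_0(0)},\qquad0\le j\le n,$$

are positive supermartingales starting at 1. Let $C_{i,\pm}(j)$ be the same expression with the observed value $X_i^{(j)}$ replaced by $a$, and its conditional mean left unchanged. It is $\mathcal F_{j-1}$-measurable.

Since $0\le f'\le f$, the function $\ln u_j$ is nondecreasing and $\lambda$-Lipschitz. Write $x=|X_i^{(j)}-a|\le1$. One of the two numbers $\ln\big(M_{i,\pm}(j)/C_{i,\pm}(j)\big)$ lies in $[0,\lambda x]$, and the other lies in $[-\lambda x,0]$. Their joint contribution to $Q$ is therefore at most

$$d(e^{\lambda x})+d(e^{-\lambda x})=2\big(\cosh(\lambda x)-1\big)\le2x^2(\cosh\lambda-1)=4x^2\sinh^2(2.4\,\epsilon).$$

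Hence $Q(n)\le4\sinh^2(2.4\,\epsilon)\,H_a(n)$. If $D_n\ge\epsilon$, then $M^*(n)\ge f(0)/u_0(0)=1/u_0(0)$. By Lemma 2(a), the probability in (i) is at most $\big(1+2\sqrt K\sinh(2.4\,\epsilon)\big)^2u_0(0)$.

The variable $\frac12\sqrt n\,G$ has density $\sqrt{2/(\pi n)}\,e^{-2s^2/n}$. At $s=n\epsilon+x/\lambda$ we have $2s^2/n\ge2n\epsilon^2+5x/6$ for every real $x$. Consequently,

$$u_0(0)\le\sqrt{\frac2{\pi n}}\;\frac{e^{-2n\epsilon^2}}{\lambda}\int_{\mathbb R}f(x)e^{-5x/6}\,dx=\sqrt{\frac2\pi}\;\frac{6\,(6/5)^6}{4.8}\;\frac{e^{-2n\epsilon^2}}{\epsilon\sqrt n}\le\frac{3e^{-2n\epsilon^2}}{\epsilon\sqrt n}.$$

This proves (i).

For (ii), we first show that for constants $L\ge1$ and $\tau\ge1$,

$$\Pr\big(D_n\ge\sqrt{L/(2n)},\ T\le\tau\big)\le261\,\tau\sqrt L\,e^{-L}.\tag{5}$$

Let $\epsilon=\sqrt{L/(2n)}$ and $K=n(\tau-1)$. Since $D_n\le1$, we may assume $\epsilon\le1$, and then $2\sinh(2.4\,\epsilon)\le11\epsilon$. By Cauchy–Schwarz,

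$$(1+11\epsilon\sqrt K)^2\le(1+121n\epsilon^2)\,\tau\le61.5\,L\tau.$$

Now (i) gives (5), because $3\sqrt2\cdot61.5<261$.

The quantity $L=\ell+\frac12\ln(2\ell)$ is increasing in $T$. It satisfies $1\le L\le2\ell$, so $\sqrt L\,e^{-L}\le e^{-\ell}$. On the event $e^{s-1}\le T<e^s$, where $s\ge1$ is an integer, apply (5) with $\tau=e^s$ and with $L$ evaluated at $T=e^{s-1}$. The total probability is at most

$$\sum_{s\ge1}\frac{261\,e\,\delta}{460\,(s+1)^2}=\frac{261\,e}{460}\Big(\frac{\pi^2}6-1\Big)\delta<\delta.\qquad\square$$

Theorem 1(ii) implies the bound (1). Indeed, let $L_0=\ln(2K_a/\delta)\ge\ln4$, with $K_a\ge1$ counted on all $2n$ vectors. For either half of the sample $T\le2K_a$, so

$$\ell\le L_0+\ln460+2\ln(2+L_0)\le7.5\,L_0.$$

Thus $\ell+\frac12\ln(2\ell)<16L_0$, and the new radius is smaller than (1). The ratio is at most $\frac14+o(1)$ as $K_a/\delta\to\infty$. With $n=10^5$, 100 updates per vector and $\delta=0.05$, (1) is about $0.0405$. Theorem 1 gives less than $0.0099$, from half as many vectors.

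For the next result, choose any $\mathcal F_{j-1}$-measurable predictions $\hat X_i^{(j)}\in[0,1]$, such as the running means, and let

$$V_i(n)=\sum_{j=1}^n\big(X_i^{(j)}-\hat X_i^{(j)}\big)^2.$$

**Theorem 3.** *Let $\delta\in(0,1)$. With probability at least $1-\delta$, for all $n\ge1$, all $i$ and all $v\ge V_i(n)$,*

$$|S_i(n)|\le\sqrt{2v\Lambda}+3\Lambda,$$

*where*

$$\Lambda=h+6\ln(h+5),\qquad h=\ln\left[\Big(1+\frac{H_a(n)}{1+v}\Big)\frac{4+\ln(1+v)}{\delta}\right].$$

*Proof.* We apply Lemma 2 to empirical Bernstein supermartingales [Howard et al. 2021], and then use the method of mixtures [Robbins and Siegmund 1970].

Let $\gamma\in(0,1]$ and $\lambda=\gamma/(1+\gamma)$. For $|y|\le1$,

$$\ln(1+\lambda y)\ge\lambda y-\frac{\lambda^2y^2}{2(1-\lambda)}=\lambda y-\frac{\lambda\gamma y^2}2.$$

So a random $y\in[-1,1]$ with mean $\mu$ satisfies $\mathbb Ee^{\lambda(y-\mu)-\lambda\gamma y^2/2}\le(1+\lambda\mu)e^{-\lambda\mu}\le1$. Taking $y=\pm(X_i^{(j)}-\hat X_i^{(j)})$, conditionally on $\mathcal F_{j-1}$, shows that

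$$M^\gamma_{i,\pm}(n)=\exp\Big(\pm\lambda S_i(n)-\frac{\lambda\gamma}2V_i(n)\Big)$$

are supermartingales. As before, obtain $C^\gamma_{i,\pm}(j)$ by replacing the observed value $X_i^{(j)}$ by $a$. Then

$$\left|\ln\frac{M^\gamma_{i,\pm}(j)}{C^\gamma_{i,\pm}(j)}\right|\le(\lambda+\lambda\gamma)\,|X_i^{(j)}-a|=\gamma\,|X_i^{(j)}-a|.$$

Since $d(e^y)\le\frac34y^2$ on $[-1,1]$, the quantity $Q$ for this family satisfies $Q^\gamma(n)\le\frac32\gamma^2H_a(n)$. Let $W^\gamma$ be the supermartingale constructed in Lemma 2(b), and put

$$\overline W(n)=\int_0^\infty\frac{W^{e^{-u}}(n)}{(u+e)\ln^2(u+e)}\,du.$$

The weight integrates to 1. By Ville's maximal inequality, with probability at least $1-\delta$ we have $\overline W(n)<1/\delta$ for all $n$. It remains to show that a violation of the theorem at $(n,i,v)$ forces $\overline W(n)\ge1/\delta$.

Write $r=1+H_a(n)/(1+v)$ and $g=4+\ln(1+v)$, so that $e^h=rg/\delta$. Let

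$$\gamma_0=e^{-u_0}=\sqrt{\frac{2\Lambda}{v+2\Lambda}}.$$

Then $V_i(n)\le2\Lambda/\gamma_0^2$, and a violation gives $|S_i(n)|\ge\Lambda+2\Lambda/\gamma_0$. For $\gamma=\theta\gamma_0$ with $0<\theta\le1$, and the appropriate sign,

$$\ln M^\gamma_{i,\pm}(n)\ge\frac{\Lambda(\gamma+2\theta-\theta^2)}{1+\gamma}\ge\Lambda-\Lambda(1-\theta)^2.$$

Note that $\Lambda\ge1$ and $u_0\le\ln(1+v)$. For $u\in[u_0,u_0+\Lambda^{-1/2}]$ and $\gamma=e^{-u}$, we therefore have

$$M^\gamma_{i,\pm}(n)\ge e^{\Lambda-1},\qquad Q^\gamma(n)+3\le3\Lambda r,\qquad u+e\le g.$$

Restrict the integral to this interval and set $x=h+5>6$, so that $e^\Lambda=x^6rg/\delta$. We obtain

$$\delta\,\overline W(n)\ge\frac{0.95\,x^6}{3e\,\Lambda^{3/2}\big[\ln g\cdot\ln(3e\Lambda r)\big]^2}\ge\frac{16\,x^6}{8.6\,\Lambda^{3/2}\big(h+\ln(3e\Lambda)\big)^4}.$$

The last step uses the AM–GM inequality and $\ln g+\ln r\le h$.

Now use $\ln x\le x/c+\ln c-1$. With $c=6$ it gives $\Lambda\le2x$. With $c=20$ it then gives $h+\ln(3e\Lambda)\le x-5+\ln(6ex)\le1.05\,x$. Hence $\delta\,\overline W(n)\ge\sqrt x/2>1$. $\square$

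Two choices of prediction need only counters. With $\hat X=\frac12$ and $v=n/4$, we get $D_n\le\sqrt{\Lambda/(2n)}+3\Lambda/n$ at all times, where

$$h\le\ln\frac{\big(1+4K_a(n)/n\big)\big(4+\ln(1+n)\big)}{\delta}.$$

If $K_a(n)=O(n)$, this radius is $(1+o(1))\sqrt{\ln\ln n/(2n)}$, which matches the law of the iterated logarithm for a single fair coin. With $\hat X=a$, one may take for $v$ the number of updates of estimator $i$. Every estimator that was never updated then has error $O\big(\ln((2+K_a(n))/\delta)/n\big)$.

We turn to lower bounds. For $n^{-1/2}\le\epsilon\le1$ and $K\ge2n$, the bound of Theorem 1(i) is $O\big(K\epsilon e^{-2n\epsilon^2}/\sqrt n\big)$. This order is attained for moderate deviations.

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. If $n^{-1/2}\le\epsilon\le\frac14n^{-1/4}$ and $K\ge2n$, then for some $k$ there is an adapted sequence in $\{0,1\}^k$ with*

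$$\Pr\big(D_n\ge\epsilon,\ K_0(n)\le K\big)\ge c\,\min\Big\{1,\ \frac{K\epsilon}{\sqrt n}\,e^{-2n\epsilon^2}\Big\}.$$

*Proof.* The sampler starts many estimators and saves updates by abandoning those that lag, as in a sequential test.

Give each estimator its own independent fair bits $\xi_1,\dots,\xi_n$, revealed one per step, and let $R_j=\sum_{l\le j}(\xi_l-\frac12)$. Put $g=\lceil3/\epsilon^2\rceil\le4/\epsilon^2$. While active, the estimator receives the value $\xi_j$. It is switched off after the first multiple $j$ of $g$ at which $R_j<\epsilon j/2$, and receives 0 from then on.

By Hoeffding's inequality, it is active for more than $sg$ steps with probability at most $e^{-3s/2}$. Its expected number of active steps is thus at most $g/(1-e^{-3/2})\le6/\epsilon^2$.

Call an estimator *successful* if it is never switched off and $R_n\ge n\epsilon$. In that case $S_i(n)=R_n$ and $D_n\ge\epsilon$. Let $\beta=\Pr(R_n\ge n\epsilon)$. Given $R_n$, the first $j$ bits form a sample without replacement, to which Hoeffding's inequality also applies [Hoeffding 1963, Sec. 6]. On $\{R_n\ge n\epsilon\}$ it gives

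$$\Pr(R_{sg}<\epsilon sg/2\mid R_n)\le e^{-3s/2}.$$

These bounds sum over $s\ge1$ to less than $0.3$. The probability of success therefore lies between $0.7\beta$ and $\beta$.

Take $k=1+\lfloor\min\{\epsilon^2K/24,\ 1/(4\beta)\}\rfloor$. Let $A_i$ be the event that $i$ is the only successful estimator and that the others are active for at most $K/2$ steps in total. By independence, the union bound and Markov's inequality,

$$\Pr(A_i)\ge0.7\beta\left(1-\tfrac14-\tfrac12\right).$$

The events $A_i$ are disjoint, and each implies $D_n\ge\epsilon$ and $K_0(n)\le n+K/2\le K$. The probability in the theorem is thus at least $0.175\min\{\epsilon^2K\beta/24,\ 1/4\}$.

It remains to bound $\beta$. At least $1/(2\epsilon)$ integers $r$ have $x=r/n-\frac12\in[\epsilon,\epsilon+1/(n\epsilon)]$. For each of them $x\le2\epsilon<\frac12$. Let $\mathrm{kl}$ denote the binary relative entropy, and recall that $\mathrm{kl}(\frac12+x,\frac12)\le2x^2+4x^4$. The standard Stirling bound gives

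$$2^{-n}\binom nr\ge\frac{e^{-n\,\mathrm{kl}(r/n,\,1/2)}}{\sqrt{2n}}\ge\frac{e^{-2n\epsilon^2-7}}{\sqrt{2n}}.$$

Hence $\beta\ge e^{-2n\epsilon^2-7}/(2\epsilon\sqrt{2n})$, which completes the proof. $\square$

Theorem 4 limits every radius $\rho(K_0(n))$ that is nondecreasing in $K_0(n)$ and valid at level $\delta$ for all adapted sequences. Let $K\ge2n$ and $x=\ln(K/(n\delta))\le\sqrt n/16$. Choose $\epsilon$ with $2n\epsilon^2=x+\frac12\ln x-C$, where $C>0$ is a constant with $ce^C>2$. If $\delta$ is below a suitable absolute constant, then $\epsilon$ is in the range of Theorem 4 and $2n\epsilon^2\ge x/2$. The lower bound is then at least $c\min\{1,\delta e^C/2\}>\delta$. Consequently $\rho(K)>\epsilon$, that is,

$$2n\rho(K)^2\ge\ln\frac K{n\delta}+\frac12\ln\ln\frac K{n\delta}-C.$$

In particular, replacing $k$ in Hoeffding's radius by a constant multiple of $1+K_a/n$ is invalid under adaptive sampling.

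The last result explains why the argument behind (1) does not extend to dependent vectors, even when every draw is conditionally unbiased.

**Proposition 5.** *For $k=2^n$ there is an adapted sequence in $\{0,1\}^k$, with all conditional means equal to $\frac12$, such that almost surely $D_n=\frac12$ and at most $n+1$ of the sequences $(X_i^{(1)},\dots,X_i^{(n)})$ are distinct.*

*Proof.* We use a halving construction of the kind that separates sequential from classical complexity [Rakhlin et al. 2015]. Initially all estimators are alive. At each step, split the living ones into two equal halves. A fair coin selects one half, which receives 1 and stays alive. The other half receives 0 and dies. All estimators that died earlier receive one common fresh fair bit.

Every conditional mean is $\frac12$, and the last survivor has received only ones. Estimators that died at the same step have identical sequences. $\square$

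This sample has VC dimension at most $\log_2(n+1)$ and Rademacher average $O(\sqrt{\ln(n+1)/n})$, although its error is $\frac12$. The number of updates, which is at least $2^{n-1}$, does detect the failure.

Two limitations remain. We do not know whether the term $2\ln(2+\ln T)$ is necessary; it comes from using the observed metric in Theorem 1(ii) instead of a fixed $K$. Also, the optimality in Theorem 4 is over all adapted sequences, and its example has conditional means that change with time. For a particular i.i.d. distribution, methods that estimate correlations can give shorter intervals.

## References

Alon, N., Ben-Eliezer, O., Dagan, Y., Moran, S., Naor, M., and Yogev, E. (2021). Adversarial laws of large numbers and optimal regret in online classification. In *Symposium on Theory of Computing*.

Cohen, D. and Kontorovich, A. (2023). Local Glivenko-Cantelli. In *Conference on Learning Theory*.

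Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30.

Howard, S. R., Ramdas, A., McAuliffe, J., and Sekhon, J. (2021). Time-uniform, nonparametric, nonasymptotic confidence sequences. *The Annals of Statistics*, 49(2):1055–1080.

Hsu, D., Kakade, S. M., and Zhang, T. (2012). Tail inequalities for sums of random matrices that depend on the intrinsic dimension. *Electronic Communications in Probability*, 17.

Kwon, J. and Perchet, V. (2016). Gains and losses are fundamentally different in regret minimization: The sparse case. *Journal of Machine Learning Research*, 17.

Maillard, G. and Saumard, A. (2026). Concentration of the bootstrap empirical process, with applications to statistical inference. arXiv:2603.29415.

Martinez-Taboada, D. and Ramdas, A. (2026). Intrinsic-dimension empirical Bernstein inequalities for bounded self-adjoint operators. arXiv:2605.15278.

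Minsker, S. (2017). On some extensions of Bernstein's inequality for self-adjoint operators. *Statistics & Probability Letters*, 127:111–119.

Pinelis, I. (2006). On normal domination of (super)martingales. *Electronic Journal of Probability*, 11:1049–1070.

Rakhlin, A. and Sridharan, K. (2013). Online learning with predictable sequences. In *Conference on Learning Theory*.

Rakhlin, A. and Sridharan, K. (2017). On equivalence of martingale tail bounds and deterministic regret inequalities. In *Conference on Learning Theory*.

Rakhlin, A., Sridharan, K., and Tewari, A. (2015). Sequential complexities and uniform martingale laws of large numbers. *Probability Theory and Related Fields*, 161:111–153.

Ribeiro, V. M. and Vignatti, A. L. A concentration inequality for multiple means based on a polynomial-time computable metric. Federal University of Paraná.

Robbins, H. and Siegmund, D. (1970). Boundary crossing probabilities for the Wiener process and sample sums. *The Annals of Mathematical Statistics*, 41(5):1410–1429.

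Su, Z.-Y. (2026). Optimal widths of simultaneous confidence intervals for high-dimensional means. arXiv:2612.47154.
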